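# Asynchrony Can Replace Momentum: Near-Optimal Proximal SVRG under Heavy-Tailed Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Stale gradients are usually treated as a cost of parallelism, and momentum as the source of acceleration. We show that staleness can produce acceleration by itself. We study asynchronous proximal SVRG for an average of $n$ convex $L$-smooth functions plus a convex regularizer. Samples are uniform over the data, and delays may cross epochs. The master keeps no momentum. It adds each arriving update once, with a nonnegative weight that does not depend on the observed gradients.

Suppose that the delays are independent, with $\Pr(\tau=k)\gtrsim k^{-1-a}$ for some $a\in(0,1)$. With high probability over the delays, suitable weights reach expected error $\varepsilon$ using $(n+\sqrt{n\kappa})\,\kappa^{o(1)}\,\mathrm{polylog}(2n)$ component gradients, where $\kappa=LR^2/\varepsilon$ and $R$ bounds the initial distance to a solution. This is the optimal accelerated complexity up to a subpolynomial factor.

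For delayed gradient descent, the threshold $a=1$ is sharp. Given typical power-law delays, the best worst-case error of $N$ nonnegative step sizes is $N^{-2+o(1)}$ for $a<1$, and at least $N^{-3/2-o(1)}$ for $a>1$. If the delays can be scheduled, polylogarithmically many workers achieve $N^{-2+\theta}$ deterministically, for any fixed $\theta\in(0,1)$. Without delays, predetermined step sizes cannot beat the exponent $\log_2(1+\sqrt2)\approx1.27$.

## 1 Introduction

We study the composite finite-sum problem

$$\min_{x\in\mathbb R^d}F(x)=h(x)+f(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

with smooth convex losses $f_i$ and a convex regularizer $h$. The regularizer is accessed through

$$\mathrm{Prox}_{\eta,h}(y)=\operatorname{argmin}_x\Big\{h(x)+\frac1{2\eta}\|x-y\|^2\Big\}.$$

Fast methods for (1) combine three devices. Variance reduction removes the sampling noise, momentum improves the rate, and asynchrony keeps the workers busy.

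The manuscript [1] combines all three with growing epochs. Its scheme takes proximal steps of size $\eta/\beta$ on an auxiliary variable $z$, sets $x=\widetilde x+\beta(z-\widetilde x)$, and resets $z$ to the snapshot $\widetilde x$ in every epoch. When $h=0$, the weight $\beta$ cancels and the inner iteration is ordinary SVRG. This suggests a question: can step sizes, growing epochs and stale gradients deliver acceleration with no momentum at all?

We prove that they can, up to a subpolynomial factor, when the delays are scheduled or sufficiently heavy-tailed. We also prove that light-tailed delays do not allow it, for nonnegative step sizes chosen before the objective.

## 2 Backgrounds

SVRG [2] and its proximal version [3] need $\widetilde O(n+\kappa)$ component gradients. Doubling epochs extend this bound to objectives that are not strongly convex [4]. Momentum lowers it to $\widetilde O(n+\sqrt{n\kappa})$ [5, 6], which is optimal up to logarithms [7].

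Standard guarantees for asynchronous methods get worse as the delays or the number of workers grow [8, 9]. Methods with optimal time complexity typically discard very stale gradients [10]. In the other direction, Mitliagkas et al. [11] observed that geometric delays make the *mean* iterate obey a heavy-ball recursion. That identity does not give an accelerated rate, since it leaves the fluctuations uncontrolled.

Acceleration without momentum has mostly been studied without delays. Silver step sizes give gradient descent the rate $N^{-\log_2(1+\sqrt2)}$ [12], also with a proximal term [13]. After a series of lower bounds [14, 15, 16], Jeong and Hong [17] proved that this rate is optimal for predetermined step sizes. Adaptive rules can exceed it [18], and the exponent $27/20$ has been reported for randomized rules [19]. We know of no earlier result in which delays improve the worst-case convergence exponent for smooth convex minimization.

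We use several existing ideas.

- Proximal steps taken by the workers and added by the master appear in [20].
- Inequality (2) below is the discrete evolution variational inequality of gradient flows [21].
- Its strengthening in Lemma 8.2 is an approximate form of the invariant used to compose step-size schedules [22, 23].
- Our outer loop is related to Catalyst [5], and the virtual iterates of Lemma 8.3 follow [24].
- Our lower bound adapts the Huber chain of [15] to delays, and selects long steps by a threshold as in [14].

## 3 Our Approaches

A momentum vector combines all past gradients, whereas a worker holds only one. We show that, along a suitable trajectory, polylogarithmically many individual gradients can stand in for a long displacement. When these gradients arrive late, they act as momentum. The trajectory is produced by the same construction at smaller scales.

The paper makes three contributions.

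1. **Scheduled delays.** For each fixed $\theta\in(0,1)$, momentum-free asynchronous proximal SVRG solves (1) with $O_\theta(\kappa^\theta(n+\sqrt{n\kappa}))$ gradients and $(\log\kappa)^{O(1/\theta)}$ workers (Corollary 6.4).
2. **Uncontrolled delays.** Independent power-law delays of index $a<1$ give the accelerated complexity up to a subpolynomial factor (Corollary 6.5). For $n=1$, polylogarithmically many workers with fixed, log-uniformly distributed speeds give the rate $N^{-2+\theta}$ (Corollary 6.6).
3. **A sharp threshold.** For delayed gradient descent with nonnegative step sizes that depend only on the delays, the optimal worst-case exponent is $2$ for $a<1$ and at most $3/2$ for $a>1$ (Theorem 6.8).

These results concern what the iteration can achieve in principle. The constants are large, the weights depend on the target accuracy, and with uncontrolled delays most weights are zero. We do not claim a linear speedup in the number of workers.

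## 4 Algorithm Overview

The only vectors stored by the master are the iterate, the snapshot and the snapshot's gradient.

> **Algorithm 1** Async-PSVRG
>
> **Input:** $x_0$, step size $\eta$, weights $\gamma_t\ge0$, and snapshot times including $t=0$.
>
> **for** $t=0,1,\dots,N-1$ **do**
>
> 1. At a snapshot time, set $\widetilde x_t=x_t$ and compute $\nabla f(\widetilde x_t)$. Otherwise set $\widetilde x_t=\widetilde x_{t-1}$.
> 2. A worker that read the state at time $r=r_t=\max\{0,t-\tau_t\}$ returns
> $$\Delta_t=\mathrm{Prox}_{\eta,h}\big(x_r-\eta[\nabla f_{i_t}(x_r)-\nabla f_{i_t}(\widetilde x_r)+\nabla f(\widetilde x_r)]\big)-x_r .$$
> 3. Set $x_{t+1}=x_t+\gamma_t\Delta_t$.
>
> **Output:** $x_N$.

The indices $i_t$ are independent and uniform on $\{1,\dots,n\}$. Unlike in [1], an update may outlive its epoch. For $n=1$ and $h=0$, the method is delayed gradient descent, $x_{t+1}=x_t-\gamma_t\eta\nabla f(x_{r_t})$.

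The *cost* of a run is the number of iterations, including those of weight zero, plus $n$ times the number of snapshots. The number of component gradients is at most twice the cost.

Put $Tx=\mathrm{Prox}_{\eta,h}(x-\eta\nabla f(x))$ and $G(x)=(x-Tx)/\eta$. We use three operations.

- A *fresh update* reads the current state and has weight $1$ or $0$.
- An *exact step* is a snapshot followed by a fresh update of weight $1$. It maps $x$ to $Tx$.
- A *stale update* reads the state from which an earlier exact step was taken, say at the point $w$. It subtracts a chosen nonnegative multiple of $G(w)$ from the current iterate.

A sequence of these operations is a *block of time $s$* if, for every starting point $y\in\mathbb R^d$, its end point $x$ satisfies

$$s\,\mathbb E[F(x)-F(u)]+\tfrac12\mathbb E\|x-u\|^2\le\tfrac12\|y-u\|^2\qquad\text{for all }u\in\operatorname{dom}F.\tag{2}$$

Taking $u=y$ shows that a block does not increase $\mathbb EF$. Hence a concatenation of blocks is a block, and the times add. Our goal is a block of time $\kappa/L$ whose cost is close to $n+\sqrt{n\kappa}$.

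## 5 Distributed Algorithms

### 5.1 Scheduled Delays

Fix $\kappa\ge16$ and an integer $q\ge3$. Let $b=2^q$ and $\ell=\lceil2\log_2\kappa\rceil+40$. Let $H$ and $K$ be the least powers of two with $H\ge(32\ell)^2$ and $K\ge4H(\ell+2)$. Set

$$\eta=\frac1{KL},\qquad j_*=\lceil\log_2(K\kappa)\rceil,\qquad j_0=\lceil\log_2(nKHb^2)\rceil .$$

Since $K\le2^{15}\ell^3$, we have $j_*\le\ell$. We define procedures $\mathcal B_j$ for $j\le j_*$ recursively, starting from a single exact step $\mathcal B_0$.

**Growing epochs.** For $j<j_0$, the procedure $\mathcal B_{j+1}$ runs $\mathcal B_j$, takes a snapshot, and makes $m=2^{j+1}-1$ fresh updates. A stopping index is drawn uniformly from $\{1,\dots,m\}$. Updates up to that index have weight $1$, and the rest have weight $0$. If $n=1$, we instead let $\mathcal B_j$ be $2^j$ exact steps for $j\le j_0$, so that the whole construction is deterministic.

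**Cool-downs.** The procedure $\mathcal C_l$ runs $K$ copies of each of $\mathcal B_{l-1},\dots,\mathcal B_0$, in this order, and then $K$ further exact steps. Its nominal time is $K2^l\eta=2^l/L$. If its last step starts at $w$, we call $g=G(w)$ its *final gradient*.

**Probes.** The procedure $\mathcal P_i$ runs $H$ copies of $\mathcal C_0$, and then $H$ copies of each of $\mathcal C_0,\dots,\mathcal C_{i-1}$. Its nominal time is $\lambda=H2^i/L$. Let $X_j$, $s_j$ and $g_j$ be the end point, time and final gradient of its $j$-th cool-down. For a starting point $y$, define

$$p=(y-X_H)+\sum_{j>H}s_jg_{j-1}.\tag{3}$$

This is a nonnegative combination, with fixed coefficients, of at most $HK+H\ell$ values of $G$ at exact steps.

**Phases.** Put $B=3b$ and

$$\beta=1-\frac1b,\qquad\rho_k=b(1-\beta^{B-k}),\qquad\alpha=\frac{b^2-B}{\sum_{k=1}^B\rho_k}.$$

For $j\ge j_0$, the procedure $\mathcal B_{j+1}$ is $\mathcal B_j$ followed by Algorithm 2, with $2^i=2^j/(KHb^2)$.

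> **Algorithm 2** One phase
>
> **for** $k=1,\dots,B$ **do**
>
> 1. Subtract $v_{k-1}=\alpha\sum_{k'<k}\beta^{k-1-k'}p_{k'}$ from the iterate, using one stale update for each value of $G$ in this sum.
> 2. Run $\mathcal P_i$, and denote its vector (3) by $p_k$.

The vectors $p_k$ and $v_k$ are never stored. They only specify the weights of updates that are already in flight. Define

$$M=HK(\ell+1)^2,\qquad U=9b^2M,\qquad\Gamma=b^2(14\ell M)^{2+\ell/(2q)},\qquad N_0=\Gamma\,(n+\sqrt{n\kappa}).$$

The phase after $\mathcal B_j$ consists of at most $3bM$ procedures $\mathcal B_{j'}$ with $j'\le j-2q$, together with at most $U$ stale updates of its own.

### 5.2 Uncontrolled Delays

When the delays cannot be chosen, we stretch $\mathcal B_j$ into a fixed *timetable*. Fix an integer $\tau_-\ge1$. Each update receives a width $w\ge\tau_-$.

- At the state that the update reads, we insert $2w$ iterations of weight zero. The first $w$ of them form its *read window*.
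- Where the update is to be applied, we reserve a *write window* of $w$ iterations. The first arrival in this window that was read during the read window receives the prescribed weight. All other arrivals receive weight zero.

The update *fails* if there is no such arrival.

A fresh update has $w=\tau_-$, and its $3w$ iterations are consecutive. A stale update of a phase has $w=\max\{\tau_-,\lceil D/U\rceil\}$. Here $D$ is the total length of the timetables of the procedures $\mathcal B_{j'}$ in that phase.

The gradients in (3) are read outside all inner phases, so these insertions do not lengthen any inner phase. A phase therefore lasts at most

$$D+3Uw\le\min\{4Uw,\ 4D+6U\tau_-\}\tag{4}$$

iterations. For every update, all lags between its two windows lie in $[w,4Uw]$.

## 6 Convergence Analysis

**Assumption 1 (Lipschitz Gradient).** Every $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^d$.

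**Assumption 2 (Convexity).** Every $f_i$ is convex, and $h$ is proper, closed and convex. The function $F$ has a minimizer $x^*$ with $\|x_0-x^*\|\le R$.

**Assumption 3 (Independent Delays).** The delays are independent of each other, of the sample indices and of the stopping indices.

Assumptions 1 and 2 hold throughout.

**Lemma 6.1.** *For every $j\le j_*$, the procedure $\mathcal B_j$ is a block of time $2^j\eta$.*

*Proof.* See Section 8. □

**Lemma 6.2.** *The procedure $\mathcal B_{j_*}$ costs at most $N_0$ and needs at most $\ell U+1$ workers, each holding one update at a time. Its timetable costs at most $\tau_-N_0$.*

*Proof.* At any moment at most $\ell$ nested phases are open, and each has at most $U$ updates in flight. One more worker handles the fresh updates.

It suffices to bound the cost of the timetable, since for $\tau_-=1$ this dominates the cost of the procedure. For $j\le\min\{j_0,j_*\}$, the procedure costs at most $2^{j_0+1}+n(\ell+1)\le3\cdot2^{j_0}$. Its timetable thus costs at most $C=9\tau_-2^{j_0}$.

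Let $C_j$ be the larger of $C$ and the cost of the timetable of $\mathcal B_j$. It is nondecreasing in $j$. For $j>j_0$, inequality (4) gives

$$C_j\le C+\ell\,(12bM\,C_{j-2q}+6U\tau_-)\le14\ell Mb\,C_{j-2q}.$$

If $j_*>j_0$, we iterate this $\lceil(j_*-j_0)/(2q)\rceil$ times and obtain

$$C_{j_*}\le9\tau_-\,b\,(14\ell M)^{1+\ell/(2q)}\,2^{(j_*+j_0)/2}\le\tau_-\Gamma\sqrt{n\kappa},$$

because $2^{j_*+j_0}\le4K^2Hb^2n\kappa$. Otherwise $C_{j_*}=C\le\tau_-\Gamma n$. □

**Theorem 6.3.** *Run $\mathcal B_{j_*}$ a total of $S\ge1$ times. The cost is at most $SN_0$, and*

$$\mathbb E[F(x_N)-F(x^*)]\le\frac{LR^2}{2\kappa S}.\tag{5}$$

*If $F$ is $\mu$-strongly convex with $\mu\ge L/\kappa$, then also*

$$\mathbb E[F(x_N)-F(x^*)]\le\mu R^2\,2^{-S}.\tag{6}$$

*Now suppose that Assumption 3 holds and that, for every $t$,*

$$\Pr(\tau_t=k)\ge\frac\Lambda{k^2}\quad\text{for }\tau_-\le k\le\tau_-N_0,\qquad\text{where }\Lambda=16U^2\ln\frac{SN_0}\delta.\tag{7}$$

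*Run the timetable $S$ times instead, at cost at most $\tau_-SN_0$. With probability at least $1-\delta$ over the delays, (5) and (6) hold conditionally on the delays, for all problems simultaneously.*

*Proof.* By Lemma 6.1, each repetition is a block of time at least $\kappa/L$. Applying (2) to their concatenation with $u=x^*$ gives (5).

Under strong convexity, (2) shows that each repetition at least halves $\mathbb E\|x-x^*\|^2$. Applying (2) to the last repetition gives (6).

Under (7), each iteration of a write window reads from the matching read window with probability at least $w\Lambda/(4Uw)^2$. By independence, an update fails with probability at most $\exp(-\Lambda/(16U^2))=\delta/(SN_0)$. There are at most $SN_0$ updates, and failure depends only on the delays. If none fails, the accepted arrivals use independent sample indices, so the output has the same law as with scheduled delays. □

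Since $\ell=O(\log\kappa)$ and $M=O(\ell^7)$, two choices of $q$ are useful. For fixed $\theta\in(0,1)$, the choice $q=\lceil\frac2\theta\log_2(14\ell M)\rceil$ gives

$$\Gamma=O_\theta(\kappa^\theta),\qquad U=(\log\kappa)^{O(1/\theta)}.\tag{8}$$

The choice $q=\lceil\sqrt{\ell\log_2\ell}\,\rceil$ gives

$$\Gamma,\ U\le\exp\big(O(\sqrt{\log\kappa\,\log\log\kappa})\big).\tag{9}$$

**Corollary 6.4 (Few workers).** *Fix $\theta\in(0,1)$ and let $\kappa=\max\{16,LR^2/\varepsilon\}$. With scheduled delays and $(\log\kappa)^{O(1/\theta)}$ workers, Algorithm 1 reaches expected error $\varepsilon$ at cost $O_\theta(\kappa^\theta(n+\sqrt{n\kappa}))$.*

*For $n=1$ and all large $N$, a deterministic schedule of $N$ iterations on $(\log N)^{O(1/\theta)}$ workers has error at most $LR^2N^{-2+\theta}$.*

*Proof.* The first claim follows from (5) and (8). For the second, take $\kappa=N^{2-\theta}$ and use (8) with $\theta/8$ in place of $\theta$. Then $N_0=O_\theta(N^{1-\theta/4})\le N$, and we pad the run with zero weights. □

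**Corollary 6.5 (Heavy tails).** *Suppose that Assumption 3 holds and that $\Pr(\tau_t=k)\ge ck^{-1-a}$ for all $t$ and $k\ge1$, where $0<a<1$. Let $\kappa=\max\{16,LR^2/\varepsilon\}$. With probability at least $1-\delta$ over the delays, Algorithm 1 reaches expected error $\varepsilon$ at cost at most*

$$(n+\sqrt{n\kappa})\,\exp\big(O_{a,c}(\sqrt{\log\kappa\,\log\log\kappa})\big)\,\log^{1/(1-a)}\frac{2n}\delta .$$

*If $F$ is $\mu$-strongly convex, take $\kappa=\max\{16,L/\mu\}$ and $S=\max\{1,\lceil\log_2(\mu R^2/\varepsilon)\rceil\}$. The same conclusion holds with $S$ times this cost, and with $\delta/S$ in the logarithm.*

*Proof.* Use (9). Condition (7) holds for $\tau_-=\lceil(\Lambda/c)^{1/(1-a)}\rceil$. □

In the next model, no worker ever waits after it has started.

**Corollary 6.6 (Workers of fixed speed).** *Let $n=1$, fix $\theta\in(0,1)$, and let $N$ be large. Each of $P$ workers independently draws a computation time $\sigma$ with density $1/(\sigma\ln N)$ on $[1,N]$. It starts at a uniform time in $[0,\sigma]$ and then computes updates without interruption.*

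*For some $P=(\log N)^{O(1/\theta)}$, there are weights, depending only on the read and arrival times, that give error at most $LR^2N^{-2+\theta}$ at time $N$ with probability at least $1-1/N$.*

*Proof.* Use the parameters of the second part of Corollary 6.4. Read the timetable with $\tau_-=1$ in units of time. Consider an update with half-open read and write windows $I$ and $I'$ of length $w$.

A worker with $\sigma\ge w$ starts at most one job in $I$. It therefore has a job from $I$ to $I'$ with probability

$$\int_1^N\frac{|I\cap(I'-\sigma)|}{\sigma}\,\frac{d\sigma}{\sigma\ln N}\ge\frac{w^2}{(4Uw)^2\ln N}.$$

For $P=\lceil32U^2\ln^2N\rceil$, each of the at most $N$ updates fails with probability at most $N^{-2}$. □

We turn to the converse. For a given delay sequence, let

$$\mathrm{err}_N=\inf_{\gamma_0,\dots,\gamma_{N-1}\ge0}\ \sup_{d,f,x_0}\ \frac{f(x_N)-f(x^*)}{LR^2},$$

where $n=1$ and $h=0$. The weights may depend on the whole delay sequence, and the objective is chosen after them.

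**Lemma 6.7.** *Fix $a>1$ and let $N$ be large. Suppose that, for every integer $1\le w\le N$, each set of at most $w^a$ consecutive iterations contains at most $\ln N$ delays $\tau_t\ge w$. Then*

$$\mathrm{err}_N\ge N^{-3/2}\exp\big(-O_a((\log\log N)^5)\big).$$

*Proof.* See Section 9. □

**Theorem 6.8.** *Under Assumption 3, each of the following holds with probability tending to one as $N\to\infty$.*

1. *If $\Pr(\tau_t=k)\ge ck^{-1-a}$ for all $t$ and $k\ge1$, with $0<a<1$, then $\mathrm{err}_N=N^{-2+o(1)}$.*
2. *If $\Pr(\tau_t\ge k)\le Ck^{-a}$ for all $t$ and $k\ge1$, with $a>1$, then $\mathrm{err}_N\ge N^{-3/2-o(1)}$.*

*Proof.* The upper bound in part 1 is Corollary 6.5 with $n=1$ and $\delta=1/N$. The lower bound is the classical $\Omega(N^{-2})$ bound for methods that move within the span of past gradients [25, Theorem 2.1.7].

For part 2, each count in Lemma 6.7 is a sum of independent Bernoulli variables with total mean at most $C$. It reaches $k=\lceil\ln N\rceil$ with probability at most $C^k/k!=o(N^{-3})$. A union bound over the at most $N^3$ counts completes the proof. □

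**Remark 6.9.** Part 2 covers every fixed bounded delay law, as assumed in [1], and every fixed geometric law, as in [11]. For delays whose probabilities decay like $k^{-1-a}$, the optimal exponent drops by at least $1/2$ as $a$ crosses $1$.

## 7 Conclusion

With scheduled or sufficiently heavy-tailed delays, asynchronous proximal SVRG attains the accelerated finite-sum complexity up to a subpolynomial factor, without storing momentum. For delayed gradient descent, tail index one separates the delays that permit Nesterov's exponent from those that do not.

Three questions remain open: the boundary case $a=1$, whether the silver exponent is exactly optimal for $a>1$, and whether a bounded number of workers can exceed it.

## 8 Proof of Lemma 6.1

All random variables in this section take finitely many values. We apply (2) conditionally whenever $y$ and $u$ are independent of the block's own randomness. Put $\omega=1/(4H)$, so that $(\ell+2)/K\le\omega$.

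Let $D_f(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle$. For $x^+=\mathrm{Prox}_{\eta,h}(x-\eta v)$, smoothness and the strong convexity of the proximal subproblem give

$$\begin{aligned}&\eta[F(x^+)-F(u)+D_f(u,x)]+\tfrac12\|x^+-u\|^2\\&\qquad\le\tfrac12\|x-u\|^2-\tfrac{1-\eta L}2\|x^+-x\|^2+\eta\langle v-\nabla f(x),u-x^+\rangle.\end{aligned}\tag{10}$$

Taking $v=\nabla f(x)$ shows that $\mathcal B_0$ is a block of time $\eta$. It also gives

$$F(Tx)-F(u)\le\langle G(x),Tx-u\rangle+\tfrac{\eta^2L}2\|G(x)\|^2.\tag{11}$$

Setting $u=x$ in (11), and using that $T$ is nonexpansive, we have

$$F(x)-F(Tx)\ge\eta\Big(1-\frac1{2K}\Big)\|G(x)\|^2,\qquad\|G(Tx)\|\le\|G(x)\|.\tag{12}$$

We argue by induction on $j$. Lemma 8.1 is the induction step for $j<j_0$, and Lemmas 8.2–8.4 give the step for $j\ge j_0$.

**Lemma 8.1.** *A block of time $s=\eta(m+1)/2$, followed by an epoch stopped uniformly in $\{1,\dots,m\}$, is a block of time $2s$.*

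*Proof.* Let $x_0,\dots,x_m$ be the iterates of the unstopped epoch. Put $\phi_k=\mathbb EF(x_k)$ and $\bar\phi=\frac1m\sum_{k=1}^m\phi_k$. The mean squared error $\sigma_k^2$ of the $k$-th gradient estimate satisfies

$$\sigma_k^2\le\mathbb E\|\nabla f_i(x_{k-1})-\nabla f_i(x_0)\|^2\le2L\,\mathbb ED_f(x_0,x_{k-1}).$$

For $u$ determined before step $k$, inequality (10) and Young's inequality give

$$\eta\,\mathbb E[F(x_k)-F(u)+D_f(u,x_{k-1})]+\tfrac12\mathbb E\|x_k-u\|^2\le\tfrac12\mathbb E\|x_{k-1}-u\|^2+\eta^2\sigma_k^2.\tag{13}$$

Let $V=\eta^2\sum_k\sigma_k^2$. Summing (13) with $u=x_0$ and using $\eta L\le1/6$ gives $V\le\frac13[\eta m(\phi_0-\bar\phi)+V]$. Hence $0\le V\le s(\phi_0-\bar\phi)$.

Now fix $u$. For each $j=1,\dots,m$, add the following two inequalities:

- the sum of (13) over $k\le j$ at the point $u$, with weight $1/m$;
- the sum of (13) over $k>j$ at the point $x_j$, with weight $1/(2m)$.

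The total coefficient of $\phi_k$ is

$$\frac\eta m\Big[(m-k+1)+\frac{2k-m-1}2\Big]=\frac sm,$$

and the coefficient of $\eta^2\sigma_k^2$ is at most $1$. The stopped point $x$ therefore satisfies

$$s(\bar\phi-F(u))+\tfrac12\mathbb E\|x-u\|^2\le\tfrac12\mathbb E\|x_0-u\|^2+s(\phi_0-\bar\phi).$$

Adding (2) for the preceding block proves the claim. □

The next lemma shows that a cool-down ends with a small gradient, with a nearly sharp constant. Consequently, the gradient at its start predicts its displacement unless the gradient norm drops.

**Lemma 8.2.** *Let $l\le\ell$, and suppose that Lemma 6.1 holds for the blocks in $\mathcal C_l$. Run $\mathcal C_l$ from $y$, with time $s=2^l/L$, end point $x$ and final gradient $g$. For all $u\in\operatorname{dom}F$,*

$$s\,\mathbb E[F(x)-F(u)]+\tfrac12\mathbb E\|x-u\|^2+\tfrac{1-\omega}2s^2\,\mathbb E\|g\|^2\le\tfrac12\|y-u\|^2.\tag{14}$$

*If moreover $y=Tw$ and $g^-=G(w)$, then*

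$$\mathbb E\|sg^--(y-x)\|^2\le s^2\big[(1+\omega)\|g^-\|^2-(1-\omega)\mathbb E\|g\|^2\big].\tag{15}$$

*Proof.* Let $x_1,\dots,x_m$ be the end points of the $m=K(l+1)$ constituent blocks, and put $x_0=y$. Let $\sigma_k$ be the time of block $k$. Define

$$\phi_k=\mathbb EF(x_k),\qquad\bar\sigma_k=\sum_{i>k}\sigma_i,\qquad A_k=\sum_{i>k}\sigma_i(\phi_i-\phi_m).$$

Summing (2) over the blocks after the $k$-th gives

$$A_k+\bar\sigma_k(\phi_m-\mathbb EF(u))+\tfrac12\mathbb E\|x_m-u\|^2\le\tfrac12\mathbb E\|x_k-u\|^2.\tag{16}$$

For $k\ge1$, we use (16) twice. First take $u=x_k$. Then let $u$ be the end point of an independent rerun of the remaining blocks from $x_k$. For this second choice, $\mathbb EF(u)=\phi_m$ and $\mathbb E\|x_k-u\|^2=\mathbb E\|x_k-x_m\|^2$. Adding the two inequalities gives $2A_k\le\bar\sigma_k(\phi_k-\phi_m)$.

For $1\le k\le m-K$ we have $\sigma_k/\bar\sigma_k\le1/K$. Therefore

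$$\frac{A_{k-1}}{\bar\sigma_{k-1}^2}\ge\frac{1+2\sigma_k/\bar\sigma_k}{(1+\sigma_k/\bar\sigma_k)^2}\cdot\frac{A_k}{\bar\sigma_k^2}\ge\Big(1-\frac1{K^2}\Big)\frac{A_k}{\bar\sigma_k^2}.$$

The last $K$ blocks are exact steps, so (12) gives

$$A_{m-K}\ge\eta^2\,\frac{K(K-1)}2\Big(1-\frac1{2K}\Big)\mathbb E\|g\|^2.$$

Together these bounds yield $A_0\ge\frac12(1-\frac{l+2}K)s^2\mathbb E\|g\|^2$. Now (14) follows from (16) with $k=0$.

For (15), put $d=y-x$. Apply (14) with $u=y$, and then (11) at the point $w$ with $u=x$:

$$\mathbb E\|d\|^2+(1-\omega)s^2\mathbb E\|g\|^2\le2s\,\mathbb E[F(y)-F(x)]\le2s\,\mathbb E\langle g^-,d\rangle+s\eta^2L\|g^-\|^2.$$

Since $\eta^2L\le\omega s$, expanding the square in (15) finishes the proof. □

**Lemma 8.3.** *Let $i\le\ell$, and suppose that Lemma 6.1 holds for the blocks in $\mathcal P_i$. Run $\mathcal P_i$ from $y$ to $x$. For both $\xi=y-x$ and $\xi=p$, and for all $u\in\operatorname{dom}F$,*

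$$\lambda\,\mathbb E[F(x)-F(u)]\le\mathbb E\langle\xi,y-u\rangle-\tfrac12\mathbb E\|\xi\|^2.\tag{17}$$

*Proof.* For $\xi=y-x$, this is (2). For $\xi=p$, let $J=H(i+1)$ and define

$$t_j=\sum_{k\le j}s_k,\qquad\phi_j=\mathbb EF(X_j),\qquad a_j=\mathbb E\|g_j\|^2,\qquad W=\sum_{j=1}^J(t_j^2-t_{j-1}^2)a_j.$$

By construction, $t_j\le2Hs_j$ for all $j$, and $s_j\le t_{j-1}/H$ for $j>H$. Since $J-H\le H\ell$, it follows that

$$\sum_jt_j^2a_j\le2HW,\qquad\sum_{j>H}s_j^2a_{j-1}\le\frac{2W}H,\qquad\sum_{j>H}s_j\sqrt{a_{j-1}}\le\sqrt{2\ell W}.\tag{18}$$

Define virtual points by $Z_H=X_H$ and $Z_j=Z_{j-1}-s_jg_{j-1}$. Then $Z_J=y-p$. By (15), the numbers $c_j=(1-\omega)(a_{j-1}-a_j)+2\omega a_{j-1}$ are nonnegative. For $H\le k\le J$, inequality (15), Minkowski's inequality and Cauchy–Schwarz give

$$\mathbb E\|X_k-Z_k\|^2\le\Big(\sum_{j>H}s_j\sqrt{c_j}\Big)^2\le\frac\ell H\sum_{j>H}t_{j-1}^2c_j\le\frac\ell H(W+4\omega HW)=\frac{2\ell W}H.\tag{19}$$

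The last inequality uses summation by parts and (18). It also uses $a_1\ge\dots\ge a_H$, which follows from (12).

For $j>H$, inequality (11) and $\eta^2L\le s_j$ give

$$s_j(\phi_{j-1}-F(u))+\tfrac12\mathbb E\|Z_j-u\|^2-\tfrac12\mathbb E\|Z_{j-1}-u\|^2\le s_j^2a_{j-1}+s_j\mathbb E\langle g_{j-1},X_{j-1}-Z_{j-1}\rangle.$$

By (18) and (19), the right-hand sides sum to at most $2W/H+2\ell W/\sqrt H\le W/8$. Add (14) for $j\le H$, and use $\phi_{j-1}\ge\phi_j$. The result is

$$\lambda(\phi_J-F(u))+W'+\tfrac12\mathbb E\|y-p-u\|^2\le\tfrac12\|y-u\|^2+\frac W8,$$

where

$$W'=\tfrac{1-\omega}2s_1^2a_1+\sum_{j\ge2}t_{j-1}(\phi_{j-1}-\phi_j).$$

For $j\ge2$, inequality (14) with $u=X_{j-1}$ gives $\phi_{j-1}-\phi_j\ge\frac{1-\omega}2s_ja_j$. We also have $t_j^2-t_{j-1}^2\le3s_jt_{j-1}$. Hence $W'\ge(1-\omega)W/6\ge W/8$, which proves (17). □

**Lemma 8.4.** *A block of time $b^2\lambda$, followed by a phase whose probes satisfy (17), is a block of time $2b^2\lambda$.*

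*Proof.* Let $x_0$ be the start of the phase and $x_k$ the end of its $k$-th probe. That probe starts at $y_k=x_{k-1}-v_{k-1}$. We have $v_0=0$ and $v_k=\beta v_{k-1}+\alpha p_k$.

Note that $0\le\rho_k\le b$, $\rho_B=0$ and $\rho_{k-1}=1+\beta\rho_k$. Since $\sum_{k=1}^B\rho_k\ge2b^2$, we have $0<\alpha\le\frac12\le\beta$.

Define $A_0=b^2$ and $A_k=A_{k-1}+1+\alpha\rho_k$, so that $A_B=2b^2$. Put $\nu_0=0$, and define $\nu_k$ for $k\ge1$ by

$$A_{k-1}=\beta(\rho_k+\alpha\rho_k^2+\alpha\nu_k).$$

Then $\nu_k\ge0$, because $b+b^2/2\le b^2$. For $k\ge2$, the bounds $1/\beta-\beta\ge2/b$ and $b\ge8$ give

$$\begin{aligned}\alpha(\beta^2\nu_k-\nu_{k-1})&=\Big(\beta A_{k-1}-\frac{A_{k-2}}\beta\Big)+(\rho_{k-1}-\beta^2\rho_k)+\alpha(\rho_{k-1}^2-\beta^2\rho_k^2)\\&\le\Big(1+\frac b2-2b\Big)+2+b\le0.\end{aligned}$$

Consider the potential

$$\Psi_k=A_k\lambda\,\mathbb E[F(x_k)-F(u)]+\tfrac12\mathbb E\|x_k-\rho_kv_k-u\|^2+\tfrac{\nu_k}2\mathbb E\|v_k\|^2.$$

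Fix $k$, and write $d=y_k-x_k$, $p=p_k$, $\rho=\rho_k$ and $v=v_{k-1}$. Then

$$x_{k-1}-\rho_{k-1}v=y_k-\beta\rho v,\qquad x_k-\rho v_k=y_k-\beta\rho v-(d+\alpha\rho p).$$

We add four instances of (17), with the following weights.

| | comparison point $u$ | comparison point $x_{k-1}$ |
|---|---|---|
| $\xi=d$ | $1$ | $\beta\rho$ |
| $\xi=p$ | $\alpha\rho$ | $\alpha\beta(\rho^2+\nu_k)$ |

Their left-hand sides sum to the change in the first term of $\Psi$. After the other two terms are expanded, all inner products with $y_k-u$ and with $v$ cancel. What remains is

$$\begin{aligned}2(\Psi_k-\Psi_{k-1})\le\mathbb E\Big[&\|d+\alpha\rho p\|^2-(1+\beta\rho)\big(\|d\|^2+\alpha\rho\|p\|^2\big)\\&+\alpha\nu_k(\alpha-\beta)\|p\|^2+(\beta^2\nu_k-\nu_{k-1})\|v\|^2\Big].\end{aligned}$$

By Cauchy–Schwarz, $\|d+\alpha\rho p\|^2\le(1+\alpha\rho)(\|d\|^2+\alpha\rho\|p\|^2)$. Also $\alpha\le\beta$, and $v=0$ when $k=1$. The right-hand side is therefore nonpositive.

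Thus $\Psi_B\le\Psi_0$. Inequality (2) for the preceding block bounds $\Psi_0$, and the claim follows from $A_B=2b^2$ and $\rho_B=0$. □

The probes that follow $\mathcal B_j$ have $b^2\lambda=2^j\eta$. This completes the induction and the proof of Lemma 6.1. □

## 9 Proof of Lemma 6.7

The notation of this section is independent of Sections 5 and 8. Scale so that $L=R=1$, and absorb $\eta$ into the weights. Fix weights $\gamma_t\ge0$, and let $\mathcal R$ be their worst-case error. We may assume that $\mathcal R\le1$.

Identify update $t$ with the integer interval $[r_t,t]$. A *window* is any interval of $\{0,\dots,N-1\}$, and *length* means number of points. For a window $J$ and $Z\ge1$, put

$$m(J,Z)=\sum_{[r_t,t]\subseteq J}\min\{\gamma_t/Z,1\}.$$

A *group* is a nonempty set $E$ of pairwise intersecting updates with positive weights. Let $r(E)$ be its latest read time and $t(E)$ its earliest write time.

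A *chain* is a sequence of groups $E_1,\dots,E_k$ in which every interval of $E_i$ lies strictly before every interval of $E_{i+1}$. Put $t(E_0)=-1$ and $r(E_{k+1})=N$. Let $B_i$ be the total weight of $E_i$. Let $s_i$ be the total weight of the updates contained in the open *gap* $(t(E_i),r(E_{i+1}))$. Define

$$\mathrm{gain}=\frac{\prod_{i=1}^kB_i}{\prod_{i=1}^{k-1}(2s_i+4)},\qquad\mathrm{loss}_Z=\frac{\prod_{i=0}^k(2s_i+4Z)}{\prod_{i=1}^kB_i}.$$

For a chain in a window $J$, the first and last gaps are truncated to $J$.

**Lemma 9.1.** *Every chain in the full window satisfies $\mathcal R\ge Z/\mathrm{loss}_Z^2$ for all $Z\ge1$.*

*Proof.* Let $\psi_\delta$ be the one-sided Huber function, with $\psi_\delta(0)=0$ and $\psi_\delta'(z)=\min\{\max\{z,0\},\delta\}$. Set $D_0=1$. For $i<k$, put

$$\delta_i=\frac{2D_i}{s_i+2},\qquad D_{i+1}=\frac{B_{i+1}\delta_i}4=\frac{B_{i+1}D_i}{2s_i+4},$$

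and put $\delta_k=D_k/(s_k+1)$. On $\mathbb R^{k+2}$, start from $x_0=(1,0,\dots,0)$ and consider

$$f(x)=\frac14\sum_{i=0}^k\psi_{\delta_i}(z_i),\qquad z_i=x^{(i)}-x^{(i+1)}-c_i.$$

Let $c_0=0$. For $i\ge1$, let $c_i$ be the value of $x^{(i)}$ at time $t(E_i)$ in the run that uses only the terms $0,\dots,i-1$. In that run, $x^{(i)}$ is nonnegative and nondecreasing, and $x^{(i+1)}=0$. Adding term $i$, and then the later terms, therefore leaves the run unchanged up to time $t(E_i)$.

Hence, in the full run, $z_i\le0$ up to time $t(E_i)$, with equality at that time. The function $f$ is convex and $1$-smooth, and $f(0)=0$ is its minimum.

Update $t$ changes $z_i$ by $\frac{\gamma_t}4(\psi'_{i-1}-2\psi'_i+\psi'_{i+1})$. Here $\psi'_j$ is the slope of term $j$ at the read time, and absent terms have slope zero. An update can thus decrease $z_i$ only if it was read after $t(E_i)$, and then by at most $\gamma_t\delta_i/2$.

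We claim that

$$z_i\ge D_i-\frac{s_i\delta_i}2\ge\delta_i$$

at every time after $E_i$ has been fully written and up to $r(E_{i+1})$. For $i=0$, this follows from the initial value $z_0=1$. If it holds for $i-1$, every update of $E_i$ reads the slope $\delta_{i-1}$. Together these updates contribute $D_i$ to $z_i$, which proves the claim for $i$.

For $i=k$ we obtain

$$f(x_N)\ge\frac{D_k^2}{8(s_k+1)}\ge\frac{2s_k+4Z}{4\,\mathrm{loss}_Z^2}\ge\frac Z{\mathrm{loss}_Z^2}.\qquad\square$$

**Lemma 9.2.** *Let $Y\ge1$ and $Q(Y)=(6Y)^{1+\log_2(Y+1)}$. If $m(J,Z)\le Y$, then $J$ has a chain of single updates, possibly empty, with $\mathrm{loss}_Z\le ZQ(Y)$.*

*Proof.* Let $k\le Y$ be the number of updates in $J$ with weight above $Z$. We prove the bound $Z(6Y)^{1+\log_2(k+1)}$ by induction on $k$.

Let $\gamma$ be the largest weight in $J$, or zero if $J$ contains no update. The empty chain has loss at most $6Y\max\{\gamma,Z\}$. This settles the case $k=0$.

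Otherwise, select an update of weight $\gamma$ and use the best chains on its two sides, with losses $u_1$ and $u_2$. The better of this chain and the empty one has loss at most

$$\min\{6Y\gamma,\ u_1u_2/\gamma\}\le\sqrt{6Yu_1u_2}.$$

The counts on the two sides satisfy $(k_1+1)(k_2+1)\le(k+1)^2/4$, so the induction closes. □

We next bound the gain of an arbitrary nonempty chain. Replace its first and last groups by their heaviest members. This enlarges no gap, and it lowers the gain by a factor of at most $N^2$. Extend the chain on both sides by Lemma 9.2, with $Z=1$ and $Y=N$. Lemma 9.1 and $\mathcal R\le1$ then give

$$\ln(\mathrm{gain})\le\Theta:=\ln\big(N^2Q(N)^2\big)=O(\log^2N).\tag{20}$$

The following lemma passes from one scale to the next. The constants $C$ in it are absolute.

**Lemma 9.3.** *Let $Y,Z\ge1$, and suppose that $m(\cdot,Z)\le Y$ on all windows of length at most $3w$. Let $M$ be a positive integer. Let $J$ be a window of length at most $Mw$ that contains no update longer than $w$. Then*

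$$m(J,Z^*)\le C\Theta^2Y,\qquad\text{where }Z'=200Y^2Q(Y)Z\text{ and }Z^*=(MY)^{3/2}Z'.$$

*Proof.* Call an update in $J$ *heavy* if its weight exceeds $Z'$, and *light* otherwise. Each update lies in one of $M$ windows of length at most $2w$. So there are at most $MY$ heavy updates, and the light ones have total weight at most $MYZ'$. Moreover, any update in $J$ meets at most $Y$ heavy updates.

A *cluster* is a connected component of the heavy updates under intersection.

*Step 1.* We show that each cluster $\mathcal K$ has a chain within its span, with gain $B_{\mathcal K}\ge Z'$, such that:

- $B_{\mathcal K}$ is at least $0.99$ times the total weight of $\mathcal K$;
- no member of $\mathcal K$ is contained in the first or last gap of the chain;
- $|\mathcal K|\le(\Theta+1)Y$.

Let $\gamma$ be the largest weight in $\mathcal K$. The *core* of $\mathcal K$ consists of its members of weight at least $\gamma/(100Y)$.

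Suppose first that every core update meets every member of $\mathcal K$. Then $|\mathcal K|\le Y$, and the core is a group with all three properties.

Otherwise, choose a maximal pairwise disjoint family in $\mathcal K$ that contains a core update and has size $k\ge2$. Every member of $\mathcal K$ meets this family, so $|\mathcal K|\le kY$. By connectivity and maximality, the window between two consecutive members of the family has length at most $2w$.

Fill each such window with the chain from Lemma 9.2, whose loss is at most $Z'/(200Y^2)$. The resulting chain has gain at least

$$\max\Big\{\frac\gamma{100Y},\,Z'\Big\}\,(200Y^2)^{k-1}\ge kY\gamma.$$

By (20), we also have $k\le\Theta+1$. This proves the three properties.

*Step 2.* Fix $z\ge1$, and concatenate the chains of all clusters with $B_{\mathcal K}>z$. The gaps between these chains contain only light updates and members of unselected clusters. Apply (20), and use $\ln x\le x/e$ with $x=(2s_i+4)/z$ for each such gap. With $c=2/(0.99e)$, we obtain

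$$\sum_{B_{\mathcal K}>z}\ln\frac{B_{\mathcal K}}z-\frac cz\sum_{B_{\mathcal K}\le z}B_{\mathcal K}\le\Theta+\frac{6MYZ'}{ez}.\tag{21}$$

Multiply (21) by $z^{-1/3}$ and integrate over $[Z',Z^*]$. Write $B=\min\{B_{\mathcal K},Z^*\}$. The cluster $\mathcal K$ contributes at least

$$\Big(\frac94-3c\Big)B^{2/3}-(Z')^{2/3}\Big(\frac32\ln\frac B{Z'}+\frac94\Big)\ge0.01\,B^{2/3}-C(Z')^{2/3}$$

to the left-hand side, because $3c<2.23$. The right-hand side is at most $\frac32\Theta(Z^*)^{2/3}+CMY(Z')^{2/3}$.

There are at most $MY$ clusters, and $MY(Z')^{2/3}=(Z^*)^{2/3}$. Hence

$$\sum_{\mathcal K}\min\{B_{\mathcal K}/Z^*,1\}\le\sum_{\mathcal K}\min\{B_{\mathcal K}/Z^*,1\}^{2/3}\le C\Theta.$$

By Step 1, each cluster contributes at most $2(\Theta+1)Y\min\{B_{\mathcal K}/Z^*,1\}$ to $m(J,Z^*)$. The light updates contribute at most $1$. □

*Proof of Lemma 6.7.* Let $w_0$ be a large integer depending only on $a$, and set $w_{k+1}=\min\{N,\lfloor w_k^a/3\rfloor\}$. This sequence reaches $N$ after $O_a(\log\log N)$ steps.

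We construct $Y_k$ and $Z_k$ such that $m(\cdot,Z_k)\le Y_k$ on all windows of length at most $3w_k$. We start with $Z_0=1$ and $Y_0=3w_0$.

Let $J$ have length at most $3w_{k+1}\le w_k^a$. By hypothesis, it contains at most $\ln N$ updates longer than $w_k$. Delete their write times from $J$. Lemma 9.3 applies to each of the at most $1+\ln N$ remaining windows, with

$$M=\lceil3w_{k+1}/w_k\rceil\le4w_{k+1}/w_k.$$

Every other update in $J$ contains a deleted time. It is either one of the long updates, or it lies in a window of length at most $2w_k$ around that time. We may therefore take

$$Y_{k+1}=C\Theta^2Y_k\ln N,\qquad Z_{k+1}=1600\,(w_{k+1}/w_k)^{3/2}\,Y_k^{7/2}\,Q(Y_k)\,Z_k.$$

Throughout the recursion, $\ln Y_k=O_a((\log\log N)^2)$ and $\ln Q(Y_k)=O_a((\log\log N)^4)$. The final values $Y$ and $Z$ thus satisfy

$$ZQ(Y)^2\le N^{3/2}\exp\big(O_a((\log\log N)^5)\big).$$

Lemmas 9.2 and 9.1, applied to the full window, give $\mathcal R\ge1/(ZQ(Y)^2)$. □
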